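# On the Noisy-Interference Condition for MIMO Interference Channels Used in Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-user Gaussian multiple-input-multiple-output interference channel (MIMO IC), with square invertible direct matrices and positive definite covariance constraints, is studied when it is used in parallel with a second IC. The numerical-radius condition of Shang, Chen, Kramer and Poor is sufficient, but not necessary, for treating interference as noise (TIN) to achieve the sum-rate capacity. It is shown here to be necessary and sufficient for a stronger property: no weak second channel adds more to the TIN rate than its own interference-free capacity. For two-sided channels, a second condition of the same type is necessary and sufficient for TIN with separate coding to be optimal alongside every unit-gain channel. Finally, the sum-rate capacity is found for a family of parallel ICs with two real scalar sub-channels. On part of this family, reversing the sign of one cross gain strictly increases the capacity.

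## I. Introduction

An interference channel (IC) has noisy interference if Gaussian codebooks and treating interference as noise (TIN) achieve its sum-rate capacity. A sufficient condition for the scalar Gaussian IC was found in [2]–[4]. Shang, Chen, Kramer and Poor [1] extended it to the MIMO IC

$$
y_1=H_1x_1+H_2x_2+z_1,\qquad y_2=H_3x_1+H_4x_2+z_2, \tag{1}
$$

where the matrices are real, $H_1$ and $H_4$ are square and invertible, and $z_i\sim\mathcal N(0,I)$. Their condition decides whether a Riccati equation for a genie can be solved. It bounds a numerical radius, which is a maximum over complex vectors even though the channel is real. Further sufficient conditions appear in [5], [6], and for parallel channels in [1, Theorem 8] and [7].

The condition is not necessary for noisy interference. For a scalar IC with unit direct gains, cross gains $h_2,h_3$ and powers $P_1,P_2$, it reads $u_1+u_2\le1$, where

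$$
u_1=|h_3|(1+h_2^2P_2),\qquad u_2=|h_2|(1+h_3^2P_1).
$$

Tan and Jafar [8] recently proved that $u_1^2+u_2^2\le1$ already suffices. One may therefore ask whether the numerical radius only marks the limit of one proof, or whether it is the exact threshold for some property of the channel.

In this paper we show that it is an exact threshold. It decides whether a weak second channel, placed in parallel with (1), can add more than it would carry without any interference. The complex numbers describe the phase of that second channel. We also find the exact condition for separability from channels whose gains all have modulus one. The same converse method then shows that the sum-rate capacity of a two-user parallel IC is not a function of its signal-to-noise and interference-to-noise ratios.

Parallel ICs are known to be inseparable in general [9], [10], and separability under strong or mixed interference is characterized in [11]. Phases are known to matter with three users [12]. We know of no earlier necessity result for the condition of [1], and of no proof that signs affect the capacity of a two-user parallel IC under power constraints.

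Our converse uses the jointly normalized observations and the incremental path of [8]. We condition on the second channel, which makes the inputs dependent, and we lead the paths of both receivers to a common point, so that cross terms of opposite sign cancel. Abbe and Zheng [13] earlier related thresholds of the scalar IC to quadratic forms in perturbations of Gaussian inputs.

Section II states the results and Section III proves them. Section IV gives numerical examples and Section V concludes. We use the following notation.

- $A\succeq B$ means that $A-B$ is positive semi-definite. The determinant, spectral norm, transpose and conjugate transpose of a matrix are $|A|$, $\|A\|$, $A^T$ and $A^H$.
- $X_i$ and $Y_i$ are the matrices whose columns are the inputs and outputs in $n$ channel uses.
- $h(\cdot)$ is differential entropy, $I(\cdot\,;\cdot)$ is mutual information, and logarithms are natural.

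## II. Main Results

Let $\mathcal H$ be the channel (1) under the constraints $\frac1nE[X_iX_i^T]\preceq S_i$, where $S_i\succ0$. Define

$$
\begin{aligned}
T_1&=I+H_2S_2H_2^T, & K_1&=T_1+H_1S_1H_1^T, & F&=H_2H_4^{-1},\\
T_2&=I+H_3S_1H_3^T, & K_2&=T_2+H_4S_2H_4^T, & G&=H_3H_1^{-1}.
\end{aligned}
$$

The TIN sum rate is

$$
R=\frac12\log\frac{|K_1||K_2|}{|T_1||T_2|}.
$$

As in [1], let $A_1=T_1G^T$ and $A_2=T_2F^T$. Put

$$
\rho=\max_{\omega\in\mathbb C,\ |\omega|=1}\|\omega A_1^T+A_2\|.
$$

Let $\mathcal H'$ be a second channel of the form (1), with matrices $H_j'$ of any sizes, independent noise, and its own power constraints $P_1',P_2'$. The parallel channel $\mathcal H\oplus\mathcal H'$ has the matrices $\operatorname{diag}(H_j,H_j')$. We write $C(\cdot)$ for sum-rate capacity, and $C_1',C_2'$ for the interference-free capacities of the direct links of $\mathcal H'$.

We call $\mathcal H'$ *weak* if

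$$
H_2'^TH_2'\preceq H_4'^TH_4'\quad\text{and}\quad H_3'^TH_3'\preceq H_1'^TH_1'.
$$

We call it *unit-gain* if $H_1'=H_4'=I_m$ and $H_2',H_3'$ are orthogonal. A unit-gain channel lies on the boundary between weak and strong interference, and [1, Theorem 4] gives

$$
C(\mathcal H')=\frac m2\log\Big(1+\frac{P_1'+P_2'}{m}\Big).
$$

**Theorem 1.** *For the channel $\mathcal H$, the inequality*

$$
C(\mathcal H\oplus\mathcal H')\le R+C_1'+C_2' \tag{2}
$$

*holds for every weak $\mathcal H'$ and all $P_1',P_2'$ if and only if $\rho\le1$. If $\rho>1$, then (2) fails for a unit-gain $\mathcal H'$ with $m=2$.*

*Remark 1:* Let $M=I-A_1^TA_1-A_2A_2^T$ and $W=A_1^TA_2^T$. Then

$$
I-(\omega A_1^T+A_2)(\omega A_1^T+A_2)^H=M-\omega W-\bar\omega W^T.
$$

For $M\succ0$, therefore, $\rho\le1$ says that $M^{-1/2}WM^{-1/2}$ has numerical radius at most $1/2$. This is the condition of [1, Theorem 1] at $(S_1,S_2)$. (The statement there prints $A_1A_1^T$ in $M$, but its derivation gives $A_1^TA_1$.) In the scalar case $\rho=u_1+u_2$.

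Theorem 1 has the following form when the two channels share the transmit power.

**Corollary 1.** *Suppose that $S_i\succ0$, $\operatorname{tr}S_i=P_i$ and $\nabla_{S_i}R=\frac{\lambda_i}2I$ with $\lambda_i>0$, $i=1,2$. Constrain only the total powers on $\mathcal H\oplus\mathcal H'$, to $P_1$ and $P_2$. Then the sum-rate capacity equals $R$ for every weak $\mathcal H'$ with $\|H_1'\|^2\le\lambda_1$ and $\|H_4'\|^2\le\lambda_2$ if and only if $\rho\le1$.*

Thus $\rho\le1$ is exactly the condition under which weak sub-channels left empty by power allocation are useless. Every scalar IC with $u_1^2+u_2^2\le1<u_1+u_2$ has noisy interference by [8], yet by Theorem 1 some weak second channel adds more than $C_1'+C_2'$ to its capacity.

**Theorem 2.** *Suppose that $H_2\ne0$ and $H_3\ne0$. Then*

$$
C(\mathcal H\oplus\mathcal H')=R+C(\mathcal H') \tag{3}
$$

*for every unit-gain $\mathcal H'$ and all $P_1',P_2'$ if and only if there is a $\tau>0$ such that*

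$$
\begin{bmatrix} I-\tau FK_2F^T & (\omega A_1^T+A_2)^H\\ \omega A_1^T+A_2 & I-\tau^{-1}GK_1G^T\end{bmatrix}\succeq0\quad\text{for all }|\omega|=1. \tag{4}
$$

Theorem 2 gives the sum-rate capacity of a noisy channel combined with a strong one. In the scalar case the best $\tau$ makes the two diagonal entries equal, and (4) becomes

$$
u_1+u_2+|h_2h_3|\sqrt{K_1K_2}\le1. \tag{5}
$$

These conditions cover all phases at once. We next fix the second channel and consider

$$
\begin{aligned}
y_1&=x_1+\alpha x_2+z_1, & y_1'&=x_1'+x_2'+z_1',\\
y_2&=\pm\alpha x_1+x_2+z_2, & y_2'&=x_1'+x_2'+z_2',
\end{aligned}\tag{6}
$$

where $0<\alpha<1$. Each user has power $P>0$ on the first sub-channel and $p>0$ on the second. Let $C_+$ and $C_-$ be the sum-rate capacities for the two signs, and put

$$
\sigma=\sqrt{1+P+\alpha^2P},\qquad C_0=\log\frac{\sigma^2}{1+\alpha^2P}+\frac12\log(1+2p).
$$

**Theorem 3.** *For the channel (6):*

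1. *If $\alpha^2\sigma(\sigma+2)\le1$, then $C_-=C_0$ for every $p$.*
2. *If $(1-\alpha)^2(1+\alpha^2P)(1+p)<\alpha^2\sigma^2(1+2p)$, then $C_+>C_0$.*
3. *$C_+=C_0$ for every $p$ if and only if $\alpha\sigma\le(1-\alpha)/(1+\alpha)$.*

It follows that $C_+>C_-$ for all large $p$ whenever

$$
\frac{1-\alpha}{1+\alpha}<\alpha\sigma\le\sqrt{1+\alpha^2}-\alpha .
$$

This is a nonempty range of $P$ for every $\alpha<1/\sqrt3$. The effect persists under the total power constraints of [1].

**Corollary 2.** *Let $H_1=H_4=I_2$ and $H_2=\operatorname{diag}(\frac12,1)$, and give each user total power $P_0\in(0,\frac34]$.*

1. *The sum-rate capacity is strictly larger for $H_3=\operatorname{diag}(\frac12,1)$ than for $H_3=\operatorname{diag}(-\frac12,1)$.*
2. *With complex inputs, noise $\mathcal{CN}(0,I)$ and $H_3=e^{\mathrm i\phi}\operatorname{diag}(-\frac12,1)$, it is strictly larger for $\phi=\pi/2$ than for $\phi=0$.*

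## III. Proof of the Main Results

### A. Preliminaries

Absorbing $S_i^{1/2}$ into the channel matrices leaves $T_i,K_i,F,G$ unchanged, so we take $S_i=I$. Define

$$
\begin{aligned}
Q_1&=[H_1\ H_2]^TK_1^{-1}[H_1\ H_2], & V_1&=H_3^TT_2^{-1}H_3,\\
Q_2&=[H_3\ H_4]^TK_2^{-1}[H_3\ H_4], & V_2&=H_2^TT_1^{-1}H_2.
\end{aligned}
$$

All four matrices are $\prec I$. For complex vectors $a,b$ and $|\omega|=1$, let

$$
\begin{aligned}
q_1&=\|K_1^{-1/2}(H_1a+H_2b)\|^2,\\
q_2&=\|K_2^{-1/2}(\omega H_3a+H_4b)\|^2,\\
q_0&=a^HV_1a+b^HV_2b.
\end{aligned}
$$

**Lemma 1.** *Fix $\theta_1,\theta_2\in(0,1]$ and $\omega$. Then $\theta_1q_1+\theta_2q_2\ge q_0$ for all $a,b$ if and only if*

$$
\begin{bmatrix} I-(\theta_2^{-1}-1)FK_2F^T & (\omega A_1^T+A_2)^H\\ \omega A_1^T+A_2 & I-(\theta_1^{-1}-1)GK_1G^T\end{bmatrix}\succeq0. \tag{7}
$$

**Lemma 2.** *Let $\theta_1,\theta_2\in(0,1]$. If $\theta_1q_1+\theta_2q_2\ge q_0$ for all $a,b,\omega$, then there are real symmetric $\Omega_i$ with $V_i\preceq\Omega_i\prec I$ such that*

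$$
\begin{aligned}
\theta_1Q_1+\operatorname{diag}(-\theta_1\Omega_1,\ \theta_2\Omega_2-V_2)&\succeq0,\\
\theta_2Q_2+\operatorname{diag}(\theta_1\Omega_1-V_1,\ -\theta_2\Omega_2)&\succeq0.
\end{aligned}\tag{8}
$$

Both lemmas are proved in the Appendix. The next lemma gives the coding scheme, in which each user sends a faint linear image of its codeword over the second channel.

**Lemma 3.** *Take $L$ triples $(a_l,b_l,\omega_l)$, and let $q_0,q_1,q_2$ denote the sums of their values. Put $\beta_1=\sum_l\|a_l\|^2$ and $\beta_2=\sum_l\|b_l\|^2$. There is a unit-gain $\mathcal H'$ with $m=2L$, or $m=L$ if the triples are real, for which the following sum rates are achievable as $\epsilon\to0$. With $P_i'=\epsilon^2\beta_i$,*

$$
R+\frac{\epsilon^2}2\big(\beta_1+\beta_2+q_0-q_1-q_2\big)+O(\epsilon^4). \tag{9}
$$

*With $P_1'=P_2'=mp$ for a fixed $p>0$,*

$$
R+C(\mathcal H')+\frac{\epsilon^2}2\Big(q_0-\max(q_1,q_2)-\frac{\min(q_1,q_2)}{1+2p}\Big)+O(\epsilon^4). \tag{10}
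$$

*Proof.* Let $B_1$ have the columns $\operatorname{Re}a_l,\operatorname{Im}a_l$, and form $B_2$ from the $b_l$ in the same way. Let $U$ be block diagonal, with rotations through $\arg\omega_l$ as its blocks. Then $B_1U^T$ has the columns $\operatorname{Re}(\omega_la_l),\operatorname{Im}(\omega_la_l)$. For real triples, omit the imaginary columns and take $U=\operatorname{diag}(\omega_l)$. Set $H_2'=I$ and $H_3'=U$.

Use $x_i\sim\mathcal N(0,I)$ and $x_i'=\epsilon B_i^Tx_i$. The covariance between $y_j$ and $y_j'$ is $\epsilon E_j$, where

$$
E_1=H_1B_1+H_2B_2,\qquad E_2=H_3B_1U^T+H_4B_2,
$$

and $\operatorname{tr}(E_j^TK_j^{-1}E_j)=q_j$. A Schur complement gives

$$
\log|\operatorname{Cov}(y_j,y_j')|=\log|K_j|+\epsilon^2(\beta_1+\beta_2-q_j)+O(\epsilon^4), \tag{11}
$$

where $\operatorname{Cov}$ denotes the covariance of the stacked vector. In the same way,

$$
\log|\operatorname{Cov}(y_1,y_1'\mid x_1)|=\log|T_1|+\epsilon^2\big(\beta_2-\operatorname{tr}B_2^TV_2B_2\big)+O(\epsilon^4),
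$$

and symmetrically at receiver 2. Hence TIN achieves (9).

For (10), add to $x_i'$ an independent Gaussian codeword $w_i$ of covariance $pI-\epsilon^2B_i^TB_i$. Both receivers decode $w_1,w_2$ first, subtract them, and proceed as before. Now $y_j'$ has covariance $(1+2p)I$, so by (11)

$$
I(w_1,w_2;y_j,y_j')=C(\mathcal H')+\frac{\epsilon^2}2\Big(q_j-\frac{q_j}{1+2p}-\beta_1-\beta_2\Big)+O(\epsilon^4).
$$

The individual rate bounds for $w_1$ and $w_2$ tend to $\frac m2\log(1+p)$, which exceeds $C(\mathcal H')/2$. For small $\epsilon$ the two codewords can therefore carry the minimum over $j$ of the last display. Adding (9) gives (10). ∎

For the converses, fix a code and let $\bar X_i=(X_i,X_i')$ denote all inputs of user $i$. We may assume $E[X_i]=0$. Let $X$ be $X_1$ stacked on $X_2$.

Following [8], an *observation of weight* $Q$, where $0\preceq Q\prec I$, is a matrix $BX+Z$ with $B^TB=Q$. The columns of $Z$ are i.i.d. $\mathcal N(0,I-BB^T)$ and independent of the inputs and of $Y_1',Y_2'$. For side information $O$ formed from those variables, let $D(Q|O)$ be the relative entropy of the observation given $O$ with respect to the standard Gaussian law.

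This quantity is finite and does not depend on the choice of $B$. Indeed, zero rows of $B$ only add independent standard Gaussians, and after padding with zero rows any two choices differ by an orthogonal matrix. Define

$$
d_1(V|O)=D(\operatorname{diag}(V,0)|O,\bar X_2),\qquad d_2(V|O)=D(\operatorname{diag}(0,V)|O,\bar X_1),
$$

and, in terms of the blocks of $Q$,

$$
e(Q)=Q_{22}+Q_{21}(I-Q_{11})^{-1}Q_{12}.
$$

Since $I-e(Q)$ is a Schur complement of $I-Q$, the map $e$ is matrix convex. Also $e(Q_1)=V_2$.

**Lemma 4.** *The following hold whenever all weights involved are $\prec I$.*

1. *For $\Pi\succeq0$, the increment $D(Q+\Pi|O)-D(Q|O)$ is nonnegative and nondecreasing in $Q$.*
2. *For $\Pi\succeq0$,*
$$D(Q+\operatorname{diag}(0,\Pi)|O)-D(Q|O)\le d_2(e(Q)+\Pi|O)-d_2(e(Q)|O).$$
3. $D(\operatorname{diag}(\Omega_1,\Omega_2)|O)\ge d_1(\Omega_1|O)+d_2(\Omega_2|O)-I(\bar X_1;\bar X_2|O)$.

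The proof is in the Appendix. We abbreviate

$$
f_1=d_1(\cdot|Y_2'),\qquad f_2=d_2(\cdot|Y_1'),\qquad J_j=I(\bar X_1;\bar X_2|Y_j').
$$

Suppose that $\mathcal H'$ is weak. Given $\bar X_2$, the channel from $X_1'$ to $Y_2'$ is then a degraded version of the channel to $Y_1'$. Hence $d_1(\cdot|Y_1')\ge f_1$, and likewise $d_2(\cdot|Y_2')\ge f_2$. Lemma 4(3) gives

$$
D(\operatorname{diag}(\Omega_1,\Omega_2)|Y_j')\ge f_1(\Omega_1)+f_2(\Omega_2)-J_j,\qquad j=1,2. \tag{12}
$$

**Lemma 5.** *Let $\Omega=\operatorname{diag}(\Omega_1,\Omega_2)$ with $V_i\preceq\Omega_i\prec I$, and let $c>0$. Suppose that*

$$
\Pi_1=Q_1-\Omega+c\operatorname{diag}(0,\Omega_2-V_2)\succeq0 .
$$

*Then, as $N\to\infty$ with the code fixed,*

$$
D(Q_1|Y_1')\ge D(\Omega|Y_1')-c\,[f_2(\Omega_2)-f_2(V_2)]+\Gamma_{1,N}-o(1),
$$

*where*

$$
\Gamma_{1,N}=\sum_{k=1}^N\Big[D\Big(\frac{k\Omega+\Pi_1}N\Big|Y_1'\Big)-D\Big(\frac{k\Omega}N\Big|Y_1'\Big)\Big]\ge0 .
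$$

*The same holds with the users exchanged, for $\Pi_2=Q_2-\Omega+c\operatorname{diag}(\Omega_1-V_1,0)$.*

This lemma is also proved in the Appendix.

We now relate $D$ to the rates. The chain rule gives

$$
I(\bar X_1;Y_1,Y_1')=I(\bar X_1;Y_1')+h(Y_1|Y_1')-h(H_2X_2+Z_1|Y_1',\bar X_1).
$$

Here $K_1^{-1/2}Y_1$ is an observation of weight $Q_1$, and $T_1^{-1/2}(H_2X_2+Z_1)$ is one of weight $\operatorname{diag}(0,V_2)$. Write each entropy as a Gaussian cross-entropy minus a relative entropy, and do the same at receiver 2. Fano's inequality yields

$$
n(R_1+R_2)-o(n)\le n\ell+I(\bar X_1;Y_1')+I(\bar X_2;Y_2')-\Delta, \tag{13}
$$

where, with $\hat S_i=\frac1nE[X_iX_i^T]$,

$$
\begin{aligned}
\Delta&=D(Q_1|Y_1')+D(Q_2|Y_2')-f_1(V_1)-f_2(V_2),\\
\ell&=R+\tfrac12\operatorname{tr}\big[(Q_1+Q_2-\operatorname{diag}(V_1,V_2))\operatorname{diag}(\hat S_1-I,\hat S_2-I)\big].
\end{aligned}
$$

Thus $\ell$ is the tangent plane of the TIN rate at $(S_1,S_2)$, evaluated at $(\hat S_1,\hat S_2)$. Under the covariance constraints, $\ell\le R$ provided that

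$$
Q_1+Q_2\succeq\operatorname{diag}(V_1,V_2). \tag{14}
$$

Finally, the independence of the users gives

$$
I(\bar X_1;Y_1')+J_1=I(\bar X_1;Y_1'|\bar X_2),\qquad I(\bar X_2;Y_2')+J_2=I(\bar X_2;Y_2'|\bar X_1). \tag{15}
$$

### B. Proof of Theorem 1

By Lemma 1 with $\theta_1=\theta_2=1$, we have $\rho\le1$ if and only if $q_1+q_2\ge q_0$ for all $a,b,\omega$.

If $\rho>1$, choose a triple with $q_0>q_1+q_2$ and apply (9). Since $C_i'\le\epsilon^2\beta_i/2$, inequality (2) fails for small $\epsilon$.

If $\rho\le1$, we use the genie argument of [1] conditionally on the second channel. Inequality (14) holds. Take $\Omega_1,\Omega_2$ from Lemma 2, and let $Q=Q_1+\operatorname{diag}(0,\Omega_2-V_2)$. Then $Q\prec I$ because $e(Q)=\Omega_2\prec I$, and $Q\succeq\operatorname{diag}(\Omega_1,0)$ by (8). Using Lemma 4(2), Lemma 4(1) and (12) in turn,

$$
\begin{aligned}
D(Q_1|Y_1')-f_2(V_2)&\ge D(Q|Y_1')-f_2(\Omega_2)\\
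&\ge D(\operatorname{diag}(\Omega_1,0)|Y_1')-f_2(\Omega_2)\\
&\ge f_1(\Omega_1)-f_2(\Omega_2)-J_1 .
\end{aligned}
$$

Adding the corresponding inequality for receiver 2 gives $\Delta\ge-J_1-J_2$. By (13) and (15),

$$
n(R_1+R_2)-o(n)\le n\ell+I(\bar X_1;Y_1'|\bar X_2)+I(\bar X_2;Y_2'|\bar X_1). \tag{16}
$$

The right side is at most $n(R+C_1'+C_2')$. ∎

### C. Proof of Theorem 2

Put $\theta_1=\tau/(1+\tau)$ and $\theta_2=1-\theta_1$. By Lemma 1, condition (4) says that $\theta_1q_1+\theta_2q_2\ge q_0$ for all $a,b,\omega$.

Suppose that this holds. Then (14) holds too. Take $\Omega_1,\Omega_2$ from Lemma 2. By (8), Lemma 5 applies at receiver $j$ with $c=1/\theta_j$. Drop the terms $\Gamma_{j,N}$ and use (12) to get

$$
\begin{aligned}
\sum_j\theta_jD(Q_j|Y_j')&\ge\sum_j\theta_jD(\Omega|Y_j')-\sum_i[f_i(\Omega_i)-f_i(V_i)]\\
&\ge f_1(V_1)+f_2(V_2)-\theta_1J_1-\theta_2J_2 .
\end{aligned}
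$$

Since $D\ge0$, it follows that

$$
\Delta\ge-\theta_1J_1-\theta_2J_2. \tag{17}
$$

In a unit-gain channel, $I(\bar X_1;Y_j'|\bar X_2)$ and $I(\bar X_2;Y_j'|\bar X_1)$ do not depend on $j$. Hence (13), (15) and (17) give

$$
n(R_1+R_2)-o(n)\le n\ell+\theta_1I(\bar X_1,\bar X_2;Y_2')+\theta_2I(\bar X_1,\bar X_2;Y_1'). \tag{18}
$$

The right side is at most $n(R+C(\mathcal H'))$, and separate coding achieves this rate.

Now suppose that no $\tau$ satisfies (4). Let $\mathcal K$ be the convex hull of the compact set of points $(q_0-q_1,\ q_0-q_2)$ with $\|a\|^2+\|b\|^2=1$ and $|\omega|=1$. For every $\theta\in(0,1)$, some point of $\mathcal K$ has a positive inner product with $(\theta,1-\theta)$.

The same is true at the endpoints. Since $H_3\ne0$, we can choose $H_3a\ne0$, $\omega=1$ and $b=-H_4^{-1}H_3a$, so that $q_2=0<q_0$. The case $\theta=1$ uses $H_2\ne0$ in the same way.

By the minimax theorem, some point of $\mathcal K$ has both coordinates positive. This point is a finite convex combination. Scaling each pair $(a_l,b_l)$ by the square root of its coefficient gives triples whose sums satisfy $q_0>\max(q_1,q_2)$. For large $p$ and then small $\epsilon$, the rate (10) exceeds $R+C(\mathcal H')$, so (3) fails. ∎

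### D. Proof of Theorem 3

Put $\kappa=\alpha^2\sigma^2$ and $\eta=P/\sigma^2$, and note that $1+\alpha^2P=(1+\kappa)/(1+\alpha^2)$.

*Part 1.* For the minus sign,

$$
Q_1=\eta\begin{bmatrix}1&\alpha\\ \alpha&\alpha^2\end{bmatrix},\quad
Q_2=\eta\begin{bmatrix}\alpha^2&-\alpha\\ -\alpha&1\end{bmatrix},\quad
V_1=V_2=v=\frac{\eta\kappa(1+\alpha^2)}{1+\kappa}.
$$

In particular (14) holds. The hypothesis reads $1-\kappa\ge2\alpha\sqrt\kappa$. Choose

$$
\Omega=sI,\qquad s=\frac{\eta(1+\kappa)}2,\qquad c=1+\frac1\kappa .
$$

Since $\alpha^2<\kappa<1$, we have $v<\eta\kappa<s<1$ and $c>2$. The matrices of Lemma 5 are

$$
\Pi_1=\eta\begin{bmatrix}\frac{1-\kappa}2&\alpha\\ \alpha&\frac{1-\kappa}{2\kappa}\end{bmatrix},\qquad
\Pi_2=\eta\begin{bmatrix}\frac{1-\kappa}{2\kappa}&-\alpha\\ -\alpha&\frac{1-\kappa}2\end{bmatrix}.
$$

Both are positive semi-definite by the hypothesis. The minus sign enters through the identity

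$$
\Pi_1+\Pi_2=(c-2)\,\Omega. \tag{19}
$$

The outputs $Y_1'$ and $Y_2'$ have the same joint law with the inputs. We may therefore write $J=J_1=J_2$ and $g(t)=D(t\Omega|Y_j')$ for either $j$. By Lemma 4(1), $g$ is nondecreasing and convex, with $g(0)=0$.

For $c-2\le k\le N$, let $Q=\frac{k-c+2}N\Omega$. By (19), one moves from $Q$ to $\frac kN\Omega$ by adding $\Pi_1/N$ and then $\Pi_2/N$. Both steps start at weights $\preceq\frac kN\Omega$. By Lemma 4(1), the $k$th terms of $\Gamma_{1,N}$ and $\Gamma_{2,N}$ therefore sum to at least

$$
g\Big(\frac kN\Big)-g\Big(\frac{k-c+2}N\Big)\ge\frac{c-2}N\,g_+'\Big(\frac{k-c+2}N\Big),
$$

where $g_+'$ is the right derivative. Summing over $k$ gives a Riemann sum of a monotone function, so

$$
\liminf_{N\to\infty}(\Gamma_{1,N}+\Gamma_{2,N})\ge(c-2)\,g(1).
$$

Add the two inequalities of Lemma 5 and use (12):

$$
\sum_jD(Q_j|Y_j')\ge c\,g(1)-c\sum_i[f_i(s)-f_i(v)]\ge c\,[f_1(v)+f_2(v)-J].
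$$

The left side is nonnegative and $c>1$, so it is at least $f_1(v)+f_2(v)-J$. Thus $\Delta\ge-J$, which is (17) with $\theta_1=\theta_2=\frac12$. Inequality (18) follows and gives $C_-\le C_0$. Separate coding achieves $C_0$.

*Part 2.* Apply (10) to the real triple $(a,b,\omega)=(1,-1,1)$, for which $\mathcal H'$ is the second sub-channel of (6). Here

$$
q_1=q_2=\frac{(1-\alpha)^2P}{\sigma^2},\qquad q_0=\frac{2\alpha^2P}{1+\alpha^2P}.
$$

The coefficient of $\epsilon^2$ is positive under the stated condition.

*Part 3.* Condition (5) reads $2\alpha(1+\alpha^2P)+\kappa\le1$, which is equivalent to $\kappa(1+\alpha)^2\le(1-\alpha)^2$. If it holds, Theorem 2 gives $C_+=C_0$. If it fails, then $(1-\alpha)^2(1+\alpha^2P)<2\kappa$, and Part 2 applies for all large $p$. ∎

### E. Proof of Corollaries 1 and 2

Inequalities (16) and (18) were derived without using $\hat S_i\preceq S_i$. They therefore remain valid under total power constraints.

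In Corollary 1 we have $\ell=R+\sum_i\frac{\lambda_i}2(\operatorname{tr}\hat S_i-P_i)$ in the original coordinates. The $i$th mutual information in (16) is at most $n\lambda_i/2$ times the power that user $i$ spends on $\mathcal H'$. If $\rho\le1$, the sum rate is thus at most $R$, which TIN achieves.

If $\rho>1$, use the scheme of (9) with $q_0>q_1+q_2$, and multiply both matrices of $\mathcal H'$ that leave transmitter $i$ by $\sqrt{\lambda_i}$. User $i$ then needs extra power $\epsilon^2\beta_i/\lambda_i$. Scaling its whole input back to power $P_i$ costs $\epsilon^2\beta_i/2+O(\epsilon^4)$ in sum rate. The resulting rate is $R+\frac{\epsilon^2}2(q_0-q_1-q_2)+O(\epsilon^4)$, which exceeds $R$ for small $\epsilon$.

For Corollary 2, take $\alpha=\frac12$ and choose $P,p>0$ with

$$
P+p=P_0,\qquad 1+2p=\sigma^2(1+P/4).
$$

Then $P_0=\frac74P+\frac5{32}P^2$, so $P<0.42$ and $\sigma(\sigma+2)<4$. The conditions of Parts 1 and 2 of Theorem 3 both hold.

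The slope of $\ell$ in either user's power on the first sub-channel is $1/(2\sigma^2(1+P/4))=1/(2(1+2p))$. This equals the slope of the concave function $\frac12\log(1+t)$ at $t=2p$. For the minus sign, (18) therefore bounds the sum rate by $C_0$ however the power is divided. For the plus sign, Part 2 gives a larger rate.

The complex channel with $\phi=0$ amounts to two uses of the real channel with the minus sign, so its sum-rate capacity is $2C_0$. For $\phi=\pi/2$, conjugate the inputs and outputs of the second sub-channel. This turns $H_3$ into $-\mathrm i\operatorname{diag}(\frac12,1)$ and leaves the other matrices unchanged. The rates of circularly symmetric Gaussian codewords depend on $H_3$ only through products $H_3SH_3^H$. The scheme for the plus sign therefore achieves more than $2C_0$. ∎

## IV. Numerical Result

For (6) with the plus sign, the scheme of Lemma 3 has a closed form. Let each user spend power $t\le p$ on the linear image of its codeword, and put $\delta=(1-\alpha)^2P$. The sum rate is

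$$
\frac12\log\frac{[\sigma^2(1+2t)-\delta t]\,[\sigma^2(1+2p)-\delta t]}{(1+\alpha^2P+t)^2}. \tag{20}
$$

First let $\alpha=\frac12$ and $P=1.6$. Then $u_1=u_2=0.7$, so the first sub-channel has noisy interference by [8], although $\rho=1.4$. With $t=p=0.1$, the second sub-channel adds at least $0.1021$ nats. Its own sum-rate capacity is $0.0912$ nats, and without interference it would carry $0.0953$ nats.

Next take $P_0=0.725$ in Corollary 2, so that $P=0.4$ and $p=0.325$. For the minus sign the sum-rate capacity is

$$
\log\tfrac{15}{11}+\tfrac12\log\tfrac{33}{20}=0.56054\ldots\text{ nats}.
$$

For the plus sign, (20) with $t=0.04$ exceeds $0.5612$ nats.

## V. Conclusion

For invertible direct matrices and positive definite covariance constraints, the numerical-radius condition of [1] holds exactly when no weak parallel channel adds more to the TIN rate than its interference-free capacity. For two-sided channels, a stronger condition of the same form characterizes separability from unit-gain channels. The sum-rate capacity of a two-user parallel IC can depend on the sign of one cross gain and, over the complex numbers, on the common phase of a cross matrix.

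We have not found the exact range in which $C_-=C_0$. Nor do we know whether replacing a whole real matrix $H_3$ by $-H_3$ can change the capacity.

## Appendix

### A. Proof of Lemma 1

Let

$$
E=\begin{bmatrix}0&F\\ \omega G&0\end{bmatrix},\qquad T=\operatorname{diag}(T_1,T_2),\qquad K_\theta=\operatorname{diag}(K_1/\theta_1,K_2/\theta_2).
$$

With $\xi=(H_1a,H_4b)$, the inequality of the lemma is

$$
\|T^{-1/2}E\xi\|\le\|K_\theta^{-1/2}(I+E)\xi\|\quad\text{for all }\xi. \tag{21}
$$

We claim that (21) is equivalent to

$$
(I+E)T(I+E)^H-EK_\theta E^H\succeq0. \tag{22}
$$

If $I+E$ is singular, a right null vector violates (21) and a left null vector violates (22). Otherwise (21) says that $T^{-1/2}E(I+E)^{-1}K_\theta^{1/2}$ is a contraction. Passing to the adjoint, and using the fact that $E$ commutes with $I+E$, gives (22).

Finally, with $K=\operatorname{diag}(K_1,K_2)$ we have $E(K-T)E^H=T-I$. The left side of (22) is therefore

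$$
I+ET+TE^H-E(K_\theta-K)E^H,
$$

which is the matrix in (7). ∎

### B. Proof of Lemma 2

This lemma is a variant of Ando's theorem on the numerical radius [14]. We prove it with a storage function in the sense of Willems [15].

For real $a,b$ and $\omega=1$, let

$$
\varphi_1(a,b)=\theta_1q_1-b^TV_2b,\qquad \varphi_2(a,b)=\theta_2q_2-a^TV_1a.
$$

Given finitely supported real sequences $a_k,b_k$, apply the hypothesis to $a=\sum_ka_k\omega^{-k}$ and $b=\sum_kb_k\omega^{-k}$. Averaging over the unit circle gives

$$
\sum_k[\varphi_1(a_k,b_k)+\varphi_2(a_{k+1},b_k)]\ge0. \tag{23}
$$

Let $\psi_1(a)$ be the infimum of the part $k<0$ of this sum over sequences with $a_0=a$. Let $\psi_2(b)=\inf_a[\psi_1(a)+\varphi_1(a,b)]$. By (23), $\psi_1(a)\ge-\varphi_1(a,0)$ and $\psi_2(b)\ge-\varphi_2(0,b)$.

A finite partial infimum of a quadratic form is a quadratic form, and so is a finite pointwise limit of such forms. We may thus write $\psi_1(a)=-\theta_1a^T\Omega_1a$ and $\psi_2(b)=-\theta_2b^T\Omega_2b$. The definitions give

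$$
\psi_2(b)\le\psi_1(a)+\varphi_1(a,b),\qquad \psi_1(a)\le\psi_2(b)+\varphi_2(a,b),
$$

and these inequalities are (8).

The upper left blocks of (8) give $\Omega_1\preceq(Q_1)_{11}\prec I$ and $\theta_1\Omega_1\succeq V_1-\theta_2(Q_2)_{11}\succeq0$. Now test the first line of (8) on $a=-H_1^{-1}H_2b$, for which $q_1=0$. This gives $\theta_2\Omega_2\succeq V_2$, and hence $\Omega_2\succeq V_2$. The remaining bounds follow by symmetry. ∎

### C. Proof of Lemma 4

Stacking the matrices $B$ of several weights gives an observation whose weight is their sum. Any subset of its row blocks is again an observation. By the chain rule, $D(Q+\Pi|O)-D(Q|O)$ is the conditional relative entropy of the rows $\Xi'$ of weight $\Pi$, given $O$ and the rows $\Xi$ of weight $Q$. It is nonnegative, and further conditioning cannot decrease it. This proves Part 1.

For Part 2, write $\Xi=B_1X_1+B_2X_2+Z$ and condition further on $\bar X_1$. Then $\Xi$ may be replaced by

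$$
\tilde\Xi=(I-B_1B_1^T)^{-1/2}(B_2X_2+Z).
$$

Put $\tilde B=(I-B_1B_1^T)^{-1/2}B_2$, so that $\tilde B^T\tilde B=e(Q)$. The noise in $\tilde\Xi$ has covariance $I-\tilde B\tilde B^T$. Its covariance with the noise in $\Xi'=B'X_2+Z'$ is $-\tilde BB'^T$. Thus $(\tilde\Xi,\Xi')$ is an observation of weight $\operatorname{diag}(0,e(Q)+\Pi)$, which proves Part 2.

For Part 3, take $B$ block diagonal. The two blocks $\Xi_1,\Xi_2$ then observe $X_1,X_2$ in independent noises. The second-moment terms cancel, and

$$
\begin{aligned}
&d_1(\Omega_1|O)+d_2(\Omega_2|O)-D(\operatorname{diag}(\Omega_1,\Omega_2)|O)\\
&\quad=h(\Xi_1,\Xi_2|O)-h(\Xi_1|O,\bar X_2)-h(\Xi_2|O,\bar X_1)\\
&\quad=I(\Xi_1;\bar X_2|O)+I(\Xi_2;\bar X_1|O,\Xi_1)\\
&\quad\le I(\Xi_1;\bar X_2|O)+I(\bar X_2;\bar X_1|O,\Xi_1)\\
&\quad=I(\bar X_1;\bar X_2|O).\qquad\blacksquare
\end{aligned}
$$

### D. Proof of Lemma 5

We omit the conditioning on $Y_1'$. Let

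$$
Q^{(k)}=\frac kN\Omega+\Big(1-\frac kN\Big)Q_1,\qquad \Psi=c\operatorname{diag}(0,\Omega_2-V_2).
$$

Then $Q^{(k-1)}+\Psi/N=Q^{(k)}+\Pi_1/N$. For large $N$ this weight is $\prec I$ for every $k=1,\dots,N$. Therefore

$$
\begin{aligned}
D(Q^{(k-1)})-D(Q^{(k)})={}&\big[D(Q^{(k)}+\Pi_1/N)-D(Q^{(k)})\big]\\
&-\big[D(Q^{(k-1)}+\Psi/N)-D(Q^{(k-1)})\big].
\end{aligned}\tag{24}
$$

Since $Q^{(k)}\succeq\frac kN\Omega$, Lemma 4(1) shows that the first bracket is at least the $k$th term of $\Gamma_{1,N}$.

For the second bracket, let $\varphi(t)=f_2(V_2+t(\Omega_2-V_2))$, which is defined for $t$ from $0$ to slightly beyond $1$. By Lemma 4(1), $\varphi$ is nondecreasing and midpoint convex, and hence convex. The convexity of $e$ gives

$$
e(Q^{(k-1)})\preceq V_2+\frac{k-1}N(\Omega_2-V_2).
$$

By Lemma 4(2) and then Lemma 4(1), the second bracket is at most

$$
\varphi\Big(\frac{k-1+c}N\Big)-\varphi\Big(\frac{k-1}N\Big)\le\frac cN\,\varphi_+'\Big(\frac{k-1+c}N\Big).
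$$

The sum of these bounds over $k=1,\dots,N$ tends to $c[\varphi(1)-\varphi(0)]$. Summing (24) completes the proof. ∎
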